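# A short proof of the limit theorem for the bias-corrected kernel estimator of the stable tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beirlant, Escobar-Bach, Goegebeur and Guillou (2016) proved that their bias-corrected estimator of the stable tail dependence function converges weakly to a centered Gaussian process. We give a shorter proof under the same hypotheses: a third order condition with negative indices, smoothness and kernel conditions, two suitably growing intermediate sequences, and a reference point at which the bias does not vanish. Like the original proof, ours starts from the known limit theorem for the uncorrected empirical estimator. Two uniform bounds then replace the limit laws of the second order estimators, the Skorohod construction and the theory of extended regular variation.

**Keywords:** Stable tail dependence function, bias correction, third order condition, weak convergence.

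**AMS Subject classification:** 62G05, 62G20, 62G32.

## 1 Introduction and notations

The stable tail dependence function $L$ records how the components of a random vector become large together; see de Haan and Ferreira (2006) for background. Its empirical estimator goes back to Huang (1992) and was treated in arbitrary dimension by Einmahl *et al.* (2012). The estimator is biased when many order statistics are used. In the univariate setting, Gomes *et al.* (2008) and Caeiro *et al.* (2009) remove such a bias at no cost in asymptotic variance, by estimating it from a much larger number of order statistics. Bias corrections for $L$ were introduced by Fougères *et al.* (2015). Beirlant *et al.* (2016) then proposed a kernel estimator whose limit law is unaffected by the correction, and Escobar-Bach *et al.* (2020) studied bias correction in the presence of covariates.

This note concerns the main result of Beirlant *et al.* (2016), their Theorem 2. Its proof, the only one known to us, first derives three limit laws: for the smoothed estimator, for an estimator of the second order parameter, and for a least squares estimator of the bias. It then obtains a second order relation for the rate function from a functional equation, and controls it with Theorems B.2.1 and B.2.18 of de Haan and Ferreira (2006).

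We treat the two second order estimators as a single object, the fitted bias curve. When fitted from $\bar k$ order statistics, this curve has error $O_{\mathbb P}(\bar k^{-1/2})$ uniformly on $(0,1]$. The correction at a level $k=o(\bar k)$ only averages values of the curve near the origin. Its random error is therefore $o_{\mathbb P}(k^{-1/2})$, and its distribution is never needed. The remaining deterministic error is bounded by a geometric series.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $(X^{(1)},\dots,X^{(d)})$, whose marginal distribution functions $F_1,\dots,F_d$ are continuous. For $\mathbf x\in\mathbb R_+^d$ and $t>0$, put
$$L_t(\mathbf x):=t\,\mathbb P\big(1-F_j(X^{(j)})\leqslant x_j/t\ \text{ for some } j\big),$$
so that $L=\lim_{t\to\infty}L_t$. Directly from the definition,
$$L_{t/v}(\mathbf x)=v^{-1}L_t(v\mathbf x),\qquad v>0. \tag{1}$$
With $X^{(j)}_{1,n}\leqslant\dots\leqslant X^{(j)}_{n,n}$ the order statistics of the $j$-th margin, the empirical estimator at level $m$ is
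$$\widehat L_m(\mathbf x):=\frac1m\sum_{i=1}^n \mathbb 1\big\{X_i^{(j)}\geqslant X^{(j)}_{n-[mx_j]+1,n}\ \text{ for some } j \text{ with } [mx_j]\geqslant 1\big\}.$$

We work under the following conditions.

**Third order condition:** There are positive functions $\alpha$ and $\beta$, regularly varying with indices $\rho<0$ and $\rho'<0$, and non null functions $M$ and $N$, with $N$ not a multiple of $M$, such that for every $T>0$
$$\frac{L_t(\mathbf x)-L(\mathbf x)-\alpha(t)M(\mathbf x)}{\delta(t)}\longrightarrow N(\mathbf x),\qquad \delta:=\alpha\beta, \tag{2}$$
uniformly on $[0,T]^d$ as $t\to\infty$.

**Smoothness condition:** Each partial derivative $\partial_jL$ exists and is continuous on $\{\mathbf x\in\mathbb R^d_+:x_j>0\}$, the function $M$ is continuously differentiable, and $N$ is continuous.

Throughout, $\gamma:=-\rho>0$. We use the homogeneity relations
$$L(v\mathbf x)=vL(\mathbf x),\qquad M(v\mathbf x)=v^{1+\gamma}M(\mathbf x), \tag{3}$$
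which follow from (1) and (2). A sequence of integers $m=m_n$ is called *admissible* if
$$m\to\infty,\qquad m/n\to0,\qquad \sqrt m\,\alpha(n/m)\to\infty,\qquad \sqrt m\,\delta(n/m)\to0.$$
A *kernel* is a continuous probability density $H$ on $[0,1]$ such that $H(u)\leqslant Cu^{\varepsilon}$ for some $C,\varepsilon>0$. We write $\|\cdot\|$ for the supremum norm on $[0,T]^d$. All limit processes below are continuous, so weak convergence in $D([0,T]^d)$ may be read with respect to this norm.

Section 2 recalls the estimator and states the results, and the Appendix contains the proofs. As the estimator is unchanged, we refer to Beirlant *et al.* (2016) for simulations.

## 2 Estimators and asymptotic properties

Our starting point, as in the original proof, is the following result on the uncorrected estimator at a single level.

**Theorem A** (Fougères *et al.*, 2015, Proposition 2). *Assume the third order and smoothness conditions, and let $m$ be admissible. Then, for every $T>0$,*
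$$Z_m:=\sqrt m\,\big\{\widehat L_m-L-\alpha(n/m)M\big\}\xrightarrow{d}Z_L\quad\text{in } D([0,T]^d).$$
*The limit is the continuous centered Gaussian process*
$$Z_L(\mathbf x):=W_L(\mathbf x)-\sum_{j=1}^dW_L(x_j\mathbf e_j)\,\partial_jL(\mathbf x),$$
*where $\mathbf e_j$ is the $j$-th unit vector and $W_L$ is a continuous centered Gaussian process with covariance $L(\mathbf x)+L(\mathbf y)-L(\mathbf x\vee\mathbf y)$.*

Put $\widehat L_{m,u}(\mathbf x):=u^{-1}\widehat L_m(u\mathbf x)$. By (3), we have the exact identity
$$\widehat L_{m,u}(\mathbf x)=L(\mathbf x)+\alpha(n/m)M(\mathbf x)\,u^{\gamma}+\frac{Z_m(u\mathbf x)}{u\sqrt m}. \tag{4}$$
We call $u\mapsto\alpha(n/m)M(\mathbf x)u^\gamma$ the *bias curve* at level $m$.

We now recall the estimators of Beirlant *et al.* (2016). Fix kernels $K$ and $\widetilde K$, a point $\mathbf x^*\in\mathbb R_+^d$, and numbers $r\in(0,1)$ and $a>0$. At level $m$, let $a_j:=j/(m+1)$ and
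$$\widetilde L_m(\mathbf x):=\frac1m\sum_{j=1}^mK(a_j)\widehat L_{m,a_j}(\mathbf x),\qquad \Delta_{m,a}(\mathbf x):=a^{-1}\widetilde L_m(a\mathbf x)-\widetilde L_m(\mathbf x).$$
The exponent and the coefficient of the bias curve are estimated through
$$\widetilde\rho_m:=\left(1-\frac1{\ln r}\ln\left|\frac{\Delta_{m,a}(r\mathbf x^*)}{\Delta_{m,a}(\mathbf x^*)}\right|\right)\wedge0, \tag{5}$$
$$\widetilde\alpha_m(\mathbf x):=\frac{\sum_{j,\ell=1}^m\widetilde K(a_j)\widetilde K(a_\ell)\big(a_j^{-\widetilde\rho_m}-a_\ell^{-\widetilde\rho_m}\big)\widehat L_{m,a_j}(\mathbf x)}{\sum_{j,\ell=1}^m\widetilde K(a_j)\widetilde K(a_\ell)\big(a_j^{-\widetilde\rho_m}-a_\ell^{-\widetilde\rho_m}\big)a_j^{-\widetilde\rho_m}}. \tag{6}$$
Given two levels $k$ and $\bar k$, and with $a_j=j/(k+1)$, the bias-corrected estimator is
$$\overline L_{k,\bar k}(\mathbf x):=\frac{\widetilde L_k(\mathbf x)-(\bar k/k)^{\widetilde\rho_{\bar k}}\,\widetilde\alpha_{\bar k}(\mathbf x)\,\frac1k\sum_{j=1}^kK(a_j)a_j^{-\widetilde\rho_{\bar k}}}{\frac1k\sum_{j=1}^kK(a_j)}. \tag{7}$$
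Where one of these expressions is undefined, it may be given any value. Under the assumptions of Theorem 1 below, this happens with probability tending to zero.

For a function $g$ of the variable $u\in(0,1]$ and a kernel $H$, write
$$\langle g\rangle_{m,H}:=\frac{\sum_{j=1}^mH(a_j)g(a_j)}{\sum_{j=1}^mH(a_j)}.$$
Our first proposition is a statement about Riemann sums. A similar step occurs in the proof of Theorem 1 of Beirlant *et al.* (2016).

**Proposition 1.** *Let $H$ be a kernel and let $g$ be continuous on $[0,1]\times[0,T]^d$. Then, as $m\to\infty$,*
$$\big\langle u^{-1}g(u,\mathbf x)\big\rangle_{m,H}\longrightarrow\int_0^1H(u)u^{-1}g(u,\mathbf x)\,du$$
*uniformly in $\mathbf x\in[0,T]^d$. In particular, $\langle u^{-1}\rangle_{m,H}=O(1)$.*

The second is the central estimate. Its uniformity in $v$ allows us to evaluate the fitted curve at points that tend to zero at any speed.

**Proposition 2.** *Assume the third order and smoothness conditions. Let $\bar k$ be admissible, $M(\mathbf x^*)\neq0$ and $a\neq1$. Then, for every $T>0$,*
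$$\sup_{0<v\leqslant1}\big\|\widetilde\alpha_{\bar k}\,v^{-\widetilde\rho_{\bar k}}-\alpha(n/\bar k)M\,v^{\gamma}\big\|=O_{\mathbb P}\big(\bar k^{-1/2}\big).$$

The third compares the true bias curves at two levels. The use of (1) for this purpose comes from Beirlant *et al.* (2016). Summing increments along a geometric sequence is a classical device in the theory of slow variation with remainder; see Bingham *et al.* (1987, Section 3.12) for that theory.

**Proposition 3.** *Under the third order and smoothness conditions, there are constants $C$ and $t_*$ such that*
$$\big|\alpha(t/v)-v^\gamma\alpha(t)\big|\leqslant C\{\delta(t)+\delta(t/v)\}\qquad\text{for all } t\geqslant t_* \text{ and } 0<v\leqslant1.$$

Together, these propositions give Theorem 2 of Beirlant *et al.* (2016).

**Theorem 1.** *Assume the third order and smoothness conditions. Let $K$ and $\widetilde K$ be kernels, $r\in(0,1)$, $0<a\neq1$ and $M(\mathbf x^*)\neq0$. If $k$ and $\bar k$ are admissible and $k=o(\bar k)$, then*
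$$\sqrt k\,\big(\overline L_{k,\bar k}(\mathbf x)-L(\mathbf x)\big)\xrightarrow{d}\int_0^1K(u)u^{-1}Z_L(u\mathbf x)\,du$$
*in $D([0,T]^d)$ for every $T>0$. The limit is a continuous centered Gaussian process.*

Two details of the statement deserve comment.

First, the conditions $M(\mathbf x^*)\neq0$ and $a\neq1$ are implicit in Beirlant *et al.* (2016), since the limit in their Proposition 1 has $M(\mathbf x^*)(a^{-\rho}-1)$ in its denominator. For $a=1$ the ratio in (5) is $0/0$. At the zero $\mathbf x^*=\mathbf e_1$ of $M$, it does not depend on the data.

Second, the display defining $\overline L_{k,\bar k}$ in their manuscript has $k/\bar k$ where (7) has $\bar k/k$. This is a misprint, and their proof uses $\bar k/k$. With the inverted ratio, the correction at $\mathbf x^*$ would be at least of order $\alpha(n/\bar k)$, which dominates both the bias $\alpha(n/k)$ and the scale $k^{-1/2}$.

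## 3 Appendix: Proofs

We abbreviate $\bar\alpha:=\alpha(n/\bar k)$, $\widetilde\gamma:=-\widetilde\rho_{\bar k}\geqslant0$ and $\widetilde\alpha:=\widetilde\alpha_{\bar k}$.

### 3.1 Proof of Proposition 1

We may assume that $\varepsilon\leqslant1$, so that $u^{\varepsilon-1}$ is nonincreasing. For $\eta\in(0,1)$, both
$$\frac1{m+1}\sum_{j:\,a_j\leqslant\eta}\frac{H(a_j)}{a_j}\qquad\text{and}\qquad\int_0^\eta\frac{H(u)}u\,du$$
are then at most $C\int_0^\eta u^{\varepsilon-1}du=C\eta^\varepsilon/\varepsilon$. On $[\eta,1]\times[0,T]^d$ the function $H(u)u^{-1}g(u,\mathbf x)$ is uniformly continuous, so its Riemann sums in $u$ converge uniformly in $\mathbf x$. As $g$ is bounded and $\eta$ is arbitrary,
$$\frac1{m+1}\sum_{j=1}^mH(a_j)a_j^{-1}g(a_j,\mathbf x)\longrightarrow\int_0^1H(u)u^{-1}g(u,\mathbf x)\,du$$
uniformly in $\mathbf x$. The case $g=u$ shows that the normalising factor $(m+1)^{-1}\sum_jH(a_j)$ tends to $1$. ∎

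### 3.2 Proof of Proposition 2

Let $\theta:=1/(\bar\alpha\sqrt{\bar k})$, which tends to $0$. By Theorem A, $Z_{\bar k}$ is uniformly $O_{\mathbb P}(1)$ on every cube. Hence (4) gives
$$\widehat L_{\bar k,u}(\mathbf x)=L(\mathbf x)+\bar\alpha\big\{M(\mathbf x)u^\gamma+u^{-1}O_{\mathbb P}(\theta)\big\}, \tag{8}$$
where the $O_{\mathbb P}$ term is uniform over $u\in(0,1]$ and over $\mathbf x$ in any bounded set.

*The exponent.* Average (8) with the kernel $K$, using $\langle u^{-1}\rangle_{\bar k,K}=O(1)$. By (3), the function $L$ cancels in $\Delta_{\bar k,a}$, and for $\lambda\in\{1,r\}$ we obtain
$$\frac{\Delta_{\bar k,a}(\lambda\mathbf x^*)}{\bar\alpha\,\bar k^{-1}\sum_jK(a_j)}=\lambda^{1+\gamma}c_n+O_{\mathbb P}(\theta),\qquad c_n:=(a^\gamma-1)M(\mathbf x^*)\langle u^\gamma\rangle_{\bar k,K}.$$
By Proposition 1, $c_n$ has a nonzero limit. So the ratio in (5) equals $r^{1+\gamma}+O_{\mathbb P}(\theta)$, and $\widetilde\gamma=\gamma+O_{\mathbb P}(\theta)$. On the event $\{\widetilde\gamma\geqslant\gamma/2\}$, whose probability tends to $1$, the mean value theorem gives
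$$\sup_{0<v\leqslant1}\big|v^{\widetilde\gamma}-v^\gamma\big|\leqslant|\widetilde\gamma-\gamma|\sup_{0<v\leqslant1}v^{\gamma/2}|\ln v|=O_{\mathbb P}(\theta). \tag{9}$$

*The coefficient.* By (9), the expansion (8) remains true with $V:=u^{\widetilde\gamma}$ in place of $u^\gamma$. That is,
$$\widehat L_{\bar k,u}=L+\bar\alpha\,(MV+R_u),\qquad \sup_{0<u\leqslant1}u\,\|R_u\|=O_{\mathbb P}(\theta).$$
Write $\langle\cdot\rangle$ for $\langle\cdot\rangle_{\bar k,\widetilde K}$, and let $\sigma^2:=\langle V^2\rangle-\langle V\rangle^2$. Dividing both double sums in (6) by $\{\sum_j\widetilde K(a_j)\}^2$, we find
$$\widetilde\alpha=\frac{\big\langle(V-\langle V\rangle)\widehat L_{\bar k,u}\big\rangle}{\sigma^2}=\bar\alpha M+\bar\alpha\,\frac{\big\langle(V-\langle V\rangle)R_u\big\rangle}{\sigma^2}.$$
Since $0\leqslant V\leqslant1$, the last numerator has norm at most $\langle u^{-1}\rangle\,O_{\mathbb P}(\theta)=O_{\mathbb P}(\theta)$. By (9) and Proposition 1, $\sigma^2$ converges in probability to $\operatorname{Var}(U^\gamma)>0$, where $U$ has density $\widetilde K$. Hence $\|\widetilde\alpha-\bar\alpha M\|=O_{\mathbb P}(\bar\alpha\theta)$.

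Combining this with (9), we have, uniformly in $v\in(0,1]$,
$$\big\|\widetilde\alpha v^{\widetilde\gamma}-\bar\alpha Mv^\gamma\big\|\leqslant\|\widetilde\alpha-\bar\alpha M\|+\bar\alpha\|M\|\,\big|v^{\widetilde\gamma}-v^\gamma\big|=O_{\mathbb P}(\bar\alpha\theta)=O_{\mathbb P}\big(\bar k^{-1/2}\big).\qquad∎$$

### 3.3 Proof of Proposition 3

Choose $\mathbf y$ with $M(\mathbf y)\neq0$, and put $b(t):=\{L_t(\mathbf y)-L(\mathbf y)\}/M(\mathbf y)$. By (1) and (3),
$$b(t/v)-v^\gamma\alpha(t)=\frac{L_t(v\mathbf y)-L(v\mathbf y)-\alpha(t)M(v\mathbf y)}{vM(\mathbf y)}.$$
As $N$ is locally bounded, (2) provides $C_1$ and $t_*$ such that this quantity is at most $C_1\delta(t)$ in absolute value for $t\geqslant t_*$ and $v\in[1/2,1]$. Taking first $v=1$ and then a general $v$ in this range, we get
$$|b(t)-\alpha(t)|\leqslant C_1\delta(t),\qquad |b(t/v)-v^\gamma b(t)|\leqslant2C_1\delta(t). \tag{10}$$
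Since $\delta(2t)/\delta(t)\to2^{\rho+\rho'}<1$, we may enlarge $t_*$ so that $\delta(2t)\leqslant q\,\delta(t)$ for all $t\geqslant t_*$, with some $q<1$.

Now let $v\in(0,1]$ be arbitrary, and let $p\geqslant0$ be the least integer with $2^p\geqslant1/v$. Set $t_i:=2^it$ for $0\leqslant i<p$ and $t_p:=t/v$. Then $t_i/t_{i+1}\in[1/2,1]$, so telescoping and the second bound in (10) give
$$\begin{aligned}
|b(t/v)-v^\gamma b(t)|&=\left|\sum_{i=0}^{p-1}\Big(\frac{t_{i+1}}{t_p}\Big)^{\gamma}\Big\{b(t_{i+1})-\Big(\frac{t_i}{t_{i+1}}\Big)^{\gamma}b(t_i)\Big\}\right|\\
&\leqslant2C_1\sum_{i\geqslant0}\delta(2^it)\leqslant\frac{2C_1}{1-q}\,\delta(t).
\end{aligned}$$
By the first bound in (10), replacing $b$ with $\alpha$ on the left adds at most $C_1\{\delta(t)+\delta(t/v)\}$. ∎

### 3.4 Proof of Theorem 1

Let $s:=k/\bar k$, which is at most $1$ for large $n$. Define
$$A_kf(\mathbf x):=\big\langle u^{-1}f(u\mathbf x)\big\rangle_{k,K},\qquad Af(\mathbf x):=\int_0^1K(u)u^{-1}f(u\mathbf x)\,du.$$
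Formula (7) says that $\overline L_{k,\bar k}=\big\langle\widehat L_{k,u}-\widetilde\alpha\,(su)^{\widetilde\gamma}\big\rangle_{k,K}$. Inserting (4) yields
$$\begin{aligned}
\sqrt k\,\big(\overline L_{k,\bar k}-L\big)=A_kZ_k&+\sqrt k\,\big\langle\bar\alpha M\,(su)^\gamma-\widetilde\alpha\,(su)^{\widetilde\gamma}\big\rangle_{k,K}\\
&+\sqrt k\,\big\{\alpha(n/k)-s^\gamma\bar\alpha\big\}M\,\langle u^\gamma\rangle_{k,K}.
\end{aligned}$$
By Proposition 2 with $v=su$, the second term has norm $O_{\mathbb P}(\sqrt s)=o_{\mathbb P}(1)$. By Proposition 3 with $t=n/\bar k$ and $v=s$, the third term has norm at most
$$C\|M\|\big\{\sqrt{\bar k}\,\delta(n/\bar k)+\sqrt k\,\delta(n/k)\big\}\longrightarrow0.$$

For the first term, suppose that $\|f_n-f\|\to0$ with $f$ continuous. Proposition 1 gives
$$\|A_kf_n-Af\|\leqslant\langle u^{-1}\rangle_{k,K}\,\|f_n-f\|+\|A_kf-Af\|\longrightarrow0,$$
and the same holds along subsequences. This is the hypothesis of the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). Since $Z_k\xrightarrow{d}Z_L$ and $Z_L$ is continuous, we obtain $A_kZ_k\xrightarrow{d}AZ_L$, and Slutsky's lemma gives the stated convergence. Finally, $A$ is a bounded linear operator on $C([0,T]^d)$, so $AZ_L$ is a continuous centered Gaussian process. ∎
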